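# The Price of an Unknown Lyapunov Function in Online Control: Tight Overshoot Bounds and Applications to Dynamic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for online control usually start from given stabilizing gains. Zhou, Xu and Tzoumas (2023) compete with arbitrary time-varying $(\kappa,\gamma)$-strongly stable gains, and let the controller compute its own gains from the current system matrices. We determine what any controller can guarantee when these matrices are revealed online.

If the comparator gains share an unknown quadratic Lyapunov function, the minimax overshoot with $d$ states and at least $d-1$ inputs is $\kappa^{2(d-1)}$, up to a factor depending only on $d$. The comparator's own overshoot is at most $\kappa^2$. If the Lyapunov function drifts at rate $\delta$, the threshold for online stabilization, uniformly in $\kappa$, is exactly $(d-1)\delta=\ln\frac1{1-\gamma}$. Beyond it, regret can be exponential in the horizon even against an exponentially stable comparator. If the Lyapunov function is an arbitrary norm, the overshoot is doubly exponential in $d$.

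The quadratic upper bounds come from one algorithm, which weights each candidate Lyapunov function by a determinant. It also gives square-root dynamic regret without any given stabilizing gains.

## 1. Introduction

Non-stochastic control (Agarwal et al., 2019) studies the system

$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad x_t\in\mathbb R^d,\quad u_t\in\mathbb R^{d_u},\tag{1}$$

under adversarial noise $w_t$ and convex costs $c_t$. *Dynamic regret* compares a controller with a time-varying linear policy $u_t^*=-K_t^*x_t^*$ that faces the same noise:

$$\mathrm{Regret}_T=\sum_{t=0}^Tc_t(x_t,u_t)-\sum_{t=0}^Tc_t(x_t^*,u_t^*).\tag{2}$$

Zhou, Xu and Tzoumas (2023, Theorem 3) state the bound $\tilde O\big(\sqrt{T(1+V_T+\bar D_T+C_T)}\big)$, in terms of loss variation, gradient variation and path length. Their comparator is defined without reference to known stabilizing gains. Their controller computes a $(\kappa,\gamma)$-strongly stable gain $K_t$ from $(A_t,B_t)$ and adds a learned correction.

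Their analysis bounds every product of $i$ consecutive closed-loop matrices by $\kappa^2(1-\gamma)^i$. For the comparator, this can be made an assumption. The controller has to achieve it online, which raises two challenges:

- **Challenge I: The Lyapunov Function Is Unknown.** A pair $(A_t,B_t)$ can be made contractive in many norms. Which of them suit later pairs is revealed only after the input has been chosen.
- **Challenge II: Nothing Varies Slowly.** The plant and the comparator gain may change completely at every step. There is no fixed model to identify and no fixed gain to search for.

**Question.** *If a comparator stabilizes the plant, how well can a controller do that sees the plant only as it unfolds?*

**Contributions.** We answer with matching bounds (Table 1).

- *Limits for all controllers.* We find the exact exponent of the minimax overshoot, at every time and for every preview length (Theorem 1), and the exact drift threshold (Theorem 2). With a non-quadratic Lyapunov norm, the overshoot becomes doubly exponential (Theorem 3). The lower bounds allow nonlinear and randomized controllers.
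- *Algorithm and regret.* We construct stabilizing linear gains online throughout the region below the threshold, and obtain square-root dynamic regret (Theorem 4). Without drift, the exponential price is only additive. Above the threshold, the bound of Zhou et al. is unattainable (Corollary 1).
- *Technique.* The Lyapunov function $x^\top\Sigma^{-1}x$ becomes log-concave in $\Sigma$ when multiplied by $\det\Sigma$. A minimax theorem then gives a single gain that contracts the largest of the weighted candidates, with no loss in rate.

**Table 1.** Worst-case response to a unit initial state, with $\chi=\kappa^2$, $\rho=1-\gamma$ and $d_u\ge d-1$.

| Comparator's Lyapunov function | Comparator's guarantee | Best online guarantee (this paper) |
|---|---|---|
| Fixed quadratic | $\chi\rho^t$ | $\Theta_d(\chi^{d-1}\rho^t)$ for $t\ge d-1$ |
| Quadratic with drift $\delta$ | rate $\rho e^{\delta}$ | rate $\rho e^{(d-1)\delta}$ as $\kappa\to\infty$ |
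| Fixed arbitrary norm | $\chi\rho^t$ | peak $\exp\exp\Theta(d)$ for small $\gamma$ |

## 2. Related Work

**Online Control with Stability Given.** Agarwal et al. (2019) and Zhao et al. (2023) assume a known stabilizing gain for a time-invariant plant. Work on time-varying plants assumes stabilizing gains, open-loop stability, or a contractive policy class (Gradu et al., 2020; Minasyan et al., 2021; Lin et al., 2022). Strong stability and its sequential version are due to Cohen et al. (2018). Our regret analysis adapts the disturbance-action reduction of these papers. The new ingredient is the construction of the gains.

**Online Stabilization.** The closest earlier work is Qu et al. (2021), who use our information pattern. They guarantee stability when $B_t$ has full row rank, or under predictions and a controllability condition. They also show that online stabilization can otherwise fail. We assume only that a stable comparator exists, and we compute the minimax rates.

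When the matrices are not observed, Chen and Hazan (2021) prove a cost exponential in the dimension for time-invariant plants. Yu et al. (2023) give state bounds exponential in the plant's variation, and Ho (2026) solves a scalar minimax problem. Our lower bounds hold although the current matrices are observed exactly, and our stability bounds do not depend on their variation.

**Tools.** Keeping every hypothesis consistent with the past is the idea behind consistent model chasing (Ho et al., 2021). We apply it to Lyapunov functions, using standard matrix inequalities (Boyd et al., 1994) and contractive sets (Blanchini, 1999). The log-concavity we need is a case of Gårding's (1959) theory of hyperbolic polynomials; we include a direct proof. Our lower bounds use random coefficients, as in the uncertainty threshold principle (Athans et al., 1977), arranged so that each realization has a common Lyapunov function.

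**Projection-Free Learning.** The oracle side of the setting of Zhou et al. is a separate question. For static regret, see the $\Omega(T^{3/4})$ lower bounds of Weibel et al. (2026) and Sinha (2026).

## 3. Problem Formulation

Fix $d\ge2$, $d_u\ge1$, $\kappa>1$, $\gamma\in(0,1/2]$ and $\delta\ge0$, all known to the controller. Put

$$\chi=\kappa^2,\qquad \rho=1-\gamma,\qquad \lambda=\rho e^{(d-1)\delta}.$$

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. For gains $K_t$, let $F_t=A_t-B_tK_t$ and $\Phi_{t,s}=F_{t-1}\cdots F_s$, with $\Phi_{t,t}=I$. Starred symbols refer to the comparator.

**Definition 1 (Comparator with Drift $\delta$).** Gains $(K_t^*)$ form a *comparator* if $F_t^*=Q_tL_tQ_t^{-1}$, where

$$\|L_t\|\le\rho,\qquad \|K_t^*\|,\|Q_t\|,\|Q_t^{-1}\|\le\kappa,\qquad \|Q_t^{-1}Q_{t-1}\|,\|Q_{t-1}^{-1}Q_t\|\le e^\delta .$$

The class $\mathcal P_\delta$ consists of the plants with $\|A_t\|,\|B_t\|\le\chi$ that admit a comparator.

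The first two conditions are the strong stability used by Zhou et al. The third restricts the comparator further, and gives

$$\|\Phi^*_{t,s}\|\le\chi(\rho e^\delta)^{t-s}.\tag{3}$$

For $\delta=0$, this is the product bound used in their analysis. In terms of the *certificate* $\Sigma_t=\chi Q_tQ_t^\top$, the conditions on $Q_t$ and $L_t$ read

$$I\preceq\Sigma_t\preceq\chi^2I,\qquad F_t^*\Sigma_tF_t^{*\top}\preceq\rho^2\Sigma_t,\qquad e^{-2\delta}\Sigma_{t-1}\preceq\Sigma_t\preceq e^{2\delta}\Sigma_{t-1}.\tag{4}$$

Conversely, (4) gives those conditions with $Q_t=\Sigma_t^{1/2}/\kappa$.

**Definition 2 (Window).** A controller has *window* $h\ge1$ if $u_t$ depends only on $x_0,\dots,x_t$, the past costs, private randomness, and the matrices $(A_s,B_s)$ with $s\le t+h-1$.

Algorithm 3 of Zhou et al. has window 1. The plant is always fixed before the run. The controller is told neither $K_t^*$ nor $\Sigma_t$.

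**Problem 1 (Minimax Response).** With $w\equiv0$, determine

$$\Gamma_t=\inf_{\text{controllers with window }h}\ \ \sup_{\text{plants in }\mathcal P_\delta,\ \|x_0\|=1}\mathbb E\|x_t\|.$$

## 4. The Adjugate Algorithm

Let $\mathcal S=\{\Sigma:I\preceq\Sigma\preceq\chi^2I\}$. Let $\mathcal S_t$ be the set of $\Sigma\in\mathcal S$ for which some gain $K$, called a *witness*, satisfies

$$(A_t-B_tK)\Sigma(A_t-B_tK)^\top\preceq\rho^2\Sigma,\qquad K\Sigma K^\top\preceq\kappa^2\chi^2I.\tag{5}$$

Every witness has $\|K\|\le\kappa\chi$, and $K_t^*$ is a witness for $\Sigma_t$. Write $\operatorname{adj}\Sigma=(\det\Sigma)\Sigma^{-1}$. Set $\mathcal C_{-1}=\mathcal S$ and

$$\mathcal C_t=\{\Sigma\in\mathcal S_t:\ \Sigma\preceq e^{2\delta}\Sigma'\text{ for some }\Sigma'\in\mathcal C_{t-1}\},\qquad \Psi_t(G)=\max_{\Sigma\in\mathcal C_t}\operatorname{tr}(G\operatorname{adj}\Sigma).$$

**Algorithm 1 (Adjugate Gain Selection).** Set $G_0=I$. For $t=0,1,\dots$:

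1. Observe $(A_t,B_t)$ and form $\mathcal C_t$.
2. Choose $K_t\in\arg\min_{\|K\|\le\kappa\chi}\Psi_t\big((A_t-B_tK)G_t(A_t-B_tK)^\top\big)$.
3. Set $G_{t+1}=\lambda^{-1}F_tG_tF_t^\top+I$.

The gains depend only on the plant matrices, and step 2 is a convex problem.

**Remark 1 (Role of the Determinant).** Each candidate $\Sigma$ has its own good gain, while the controller needs one gain for all candidates. This calls for exchanging a minimum and a maximum. The function $x^\top\Sigma^{-1}x$ is convex in $\Sigma$, which is the wrong shape for the exchange. The function $x^\top(\operatorname{adj}\Sigma)x$ has the right shape. It is homogeneous of degree $d-1$ in $\Sigma$, and this degree determines both the overshoot exponent and the drift threshold.

## 5. Guarantees and Matching Lower Bounds

For an integer $n\ge2$, define

$$\mu_n=\frac{1+\sigma}{\sqrt{1+2\sigma}},\qquad\text{where }\sigma=\frac{\chi^2-1}{n}.$$

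Then $1<\mu_n\le\chi$, $\ \mu_n\ge\sqrt{(1+\sigma)/2}\ge\chi/\sqrt{2n}$, and $\mu_2=(\chi+\chi^{-1})/2$.

**Theorem 1 (Minimax Overshoot).** *Let $\delta=0$ and $k=\min\{d-1,\lceil t/h\rceil\}$. If $d_u\ge d-1$, then*

$$(2d)^{-k/2}\,\chi^k\rho^t\ \le\ \Gamma_t\ \le\ \chi^k\rho^t .$$

*For every $d_u$, the upper bound still holds, and for each $2\le n\le\min\{d,d_u+1\}$,*

$$\Gamma_t\ge\rho^t\,\mu_n^{\min\{(n-1)\lfloor d/n\rfloor,\ \lceil t/h\rceil\}}.\tag{6}$$

With a single input and $h=1$, the state can therefore be forced to size $(\rho\mu_2)^{\lfloor d/2\rfloor}$. A window with $\chi\rho^h\le1$ removes the dependence on the dimension, since then $\Gamma_t\le\chi$.

**Theorem 2 (Drift Threshold).**

*(a) For every $\delta\ge0$, we have $\Gamma_t\le\chi^{d-1}\lambda^t$. If $\lambda<1$, then on every plant in $\mathcal P_\delta$ the gains of Algorithm 1 satisfy*

$$\|\Phi_{t,s}\|\le\sqrt{\frac d{1-\lambda}}\ \chi^{d-1}\lambda^{(t-s)/2}\qquad(t\ge s\ge0).$$

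*(b) Let $\delta>0$ and $d_u\ge d-1$. Put $\ell=(d-1)h+\lceil\delta^{-1}\ln\chi\rceil$ and $\lambda_\kappa=\rho\mu_d^{(d-1)/\ell}$. Then $\Gamma_t\ge\lambda_\kappa^t$ for all $t$. With the other parameters fixed, $\lambda_\kappa\to\lambda$ as $\kappa\to\infty$.*

**Remark 2 (Stable Comparators That Cannot Be Followed).** The comparator is exponentially stable whenever $\delta<\ln(1/\rho)$. Uniformly in $\kappa$, an online controller tolerates only a $1/(d-1)$ fraction of this drift, whatever its fixed window. For example, $e^\delta=1+\gamma/2$ is the drift allowed in the sequential strong stability of Cohen et al. (2018). It gives $\lambda>1$ for all $d\ge5$.

We next show that the quadratic form of the certificate is essential. Replace the conditions on $Q_t$ and $L_t$ in Definition 1 by the existence of one norm $\|\cdot\|_\circ$ such that

$$\chi^{-1}\|x\|\le\|x\|_\circ\le\|x\|,\qquad \|F_t^*x\|_\circ\le\rho\|x\|_\circ\qquad\text{for all }x,t.\tag{7}$$

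The comparator still satisfies (3) with $\delta=0$. Let $\Gamma^\circ$ be the infimum, over controllers with window 1, of the supremum of $\mathbb E\|x_t\|$ over these plants, unit initial states and times $t$, again with $w\equiv0$.

**Theorem 3 (Arbitrary Lyapunov Norms).** *If $\gamma\le1/100$ and $\chi\ge1+4\gamma$, then for every $d_u\ge1$,*

$$\frac\gamma2\Big(\frac1{72\gamma}\Big)^{(d-1)/2}\ \le\ \ln\Gamma^\circ\ \le\ 2\chi\Big(\frac{64\chi}\gamma\Big)^{d/2}.$$

## 6. Application to Non-Stochastic Control

**Assumption 1 (Noise and Costs).** The initial state is $x_0=0$, and $\|w_t\|\le1$. Each $c_t$ is convex and differentiable in $z=(x,u)$, with $\|\nabla c_t(z)\|\le2\max\{1,\|z\|\}$. It is revealed after $u_t$ is chosen.

The path length $C_T$ of Zhou et al. depends on the controller's own gains. We use one that depends only on the comparator:

$$P_T=\sum_{t=1}^T\big(\|K_t^*-K_{t-1}^*\|+\|F_t^*-F_{t-1}^*\|\big).$$

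Below, $\mathsf p$ denotes a quantity bounded by a universal polynomial in $d$, $\kappa$ and $1/(1-\lambda)$. Its value may change from line to line.

**Theorem 4 (Dynamic Regret without Given Gains).** *Let $\lambda<1$ and $T\ge1$. Under Assumption 1, a deterministic controller with window 1 achieves the following against every comparator of every plant in $\mathcal P_\delta$:*

$$\mathrm{Regret}_T\le\begin{cases}\mathsf p\,\big(\sqrt{T(1+P_T)}+\chi^{2(d-1)}\big),&\delta=0,\\[3pt] \mathsf p\,\chi^{2(d-1)}\sqrt{T(1+P_T)},&\delta>0.\end{cases}$$

The controller adds a learned disturbance-action term to the gains of Algorithm 1, and ignores the loss in rounds where $\operatorname{tr}G_t$ is large (Appendix D). It does not need to know $P_T$.

**Corollary 1 (Regret Lower Bounds).** *Let $d_u\ge d-1$ and $c_t(x,u)=\|x\|^2$.*

*(a) If $\delta=0$ and $T\ge d$, then every controller with window 1 has an instance with $P_T\le4d\chi$ and*

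$$\mathbb E\,\mathrm{Regret}_T\ge(8d)^{-(d-1)}\chi^{2(d-1)}-\chi^2/\gamma .$$

*(b) Suppose $\rho e^\delta<1<\lambda$. Fix $h$, and take $\kappa$ large enough that $\lambda_\kappa>1$. Then for every $T\ge1$, every controller with window $h$ has an instance with*

$$\mathbb E\,\mathrm{Regret}_T\ge\lambda_\kappa^{2(T-1)}-\chi^2/(1-\rho e^\delta).$$

Thus the exponent of $\chi$ in the additive term of Theorem 4 is optimal up to a universal additive constant. The condition $\lambda<1$ cannot be relaxed to any larger threshold.

**Remark 3 (Consequence for Theorem 3 of Zhou et al.).** The instances in part (b) satisfy that paper's assumptions on costs, matrices and noise, and every pair $(A_t,B_t)$ has a strongly stable gain. Its truncated losses involve products of $O(\log T)$ bounded matrices, so $V_T$, $\bar D_T$ and $C_T$ are at most polynomial in $T$. The stated bound therefore fails for every online rule for computing $K_t$, and for every other controller with a fixed window. An additional hypothesis is needed, such as given gains that satisfy the product bound, or a comparator with $\lambda<1$. Our lower bounds do not apply to a controller that uses the entire future plant.

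## 7. Conclusion

We determined the price of finding stabilizing gains online. An unknown quadratic certificate raises the overshoot from $\chi$ to order $\chi^{d-1}$ and divides the tolerable drift by $d-1$. An unknown norm makes the overshoot doubly exponential. Square-root dynamic regret holds below the drift threshold and fails above it.

Two questions remain. The exact exponent for few inputs is open; for one input, it lies between $\lfloor d/2\rfloor$ and $d-1$. Also, the description of $\mathcal C_t$ grows with $t$, and we do not know whether bounded memory suffices for the same guarantees.

## Appendix A. Upper Bounds in Theorems 1 and 2

**Lemma 1.** *For $G\succeq0$, the function $\Sigma\mapsto\operatorname{tr}(G\operatorname{adj}\Sigma)$ on positive definite matrices is nondecreasing, homogeneous of degree $d-1$, and quasi-concave.*

*Proof.* For a unit vector $v$, we have $v^\top(\operatorname{adj}\Sigma)v=\det(V^\top\Sigma V)$, where the columns of $V$ are an orthonormal basis of $v^\perp$. Since $G$ is a nonnegative combination of matrices $vv^\top$, monotonicity and homogeneity follow.

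For $G\ne0$ we prove log-concavity. Fix $\Sigma\succ0$ and a symmetric $E$, and let $e_1,\dots,e_d$ be the eigenvalues of $\Sigma^{-1/2}E\Sigma^{-1/2}$. Diagonalizing this matrix gives

$$\operatorname{tr}\big(G\operatorname{adj}(\Sigma+sE)\big)=C\prod_i(1+se_i)\sum_i\frac{p_i}{1+se_i},$$

where $C>0$ and $p$ is a probability vector. The second derivative of the logarithm at $s=0$ is

$$-\sum_ie_i^2+2\sum_ip_ie_i^2-\Big(\sum_ip_ie_i\Big)^2=-\|\Pi\operatorname{diag}(e)\Pi\|_F^2\le0,$$

where $\Pi=I-qq^\top$ and $q_i=\sqrt{p_i}$. ∎

Monotonicity and homogeneity give

$$\operatorname{tr}G\le\Psi_t(G)\le\chi^{2(d-1)}\operatorname{tr}G.\tag{8}$$

**Lemma 2.** *For a plant in $\mathcal P_\delta$, each $\mathcal C_t$ is nonempty, compact and convex. For every $G\succeq0$,*

$$\min_{\|K\|\le\kappa\chi}\Psi_t\big((A_t-B_tK)G(A_t-B_tK)^\top\big)\le\lambda^2\Psi_{t-1}(G).$$

*Proof.* With $Y=K\Sigma$, Schur complements turn (5) into

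$$\begin{pmatrix}\rho^2\Sigma&A_t\Sigma-B_tY\\(A_t\Sigma-B_tY)^\top&\Sigma\end{pmatrix}\succeq0,\qquad\begin{pmatrix}\kappa^2\chi^2I&Y\\Y^\top&\Sigma\end{pmatrix}\succeq0.$$

Thus $\mathcal S_t$, and inductively $\mathcal C_t$, is a projection of a compact convex set. By (4) and induction, $\Sigma_t\in\mathcal C_t$.

Write $F=A_t-B_tK$. The function $\operatorname{tr}(FGF^\top\operatorname{adj}\Sigma)$ is continuous, convex in $K$, and quasi-concave in $\Sigma$. For such a function on a product of compact convex sets, Sion's (1958) theorem gives $\min_K\max_\Sigma=\max_\Sigma\min_K$. It therefore suffices to treat each $\Sigma\in\mathcal C_t$ separately.

Take a witness $K$ for $\Sigma$. Then $\|\Sigma^{-1/2}F\Sigma^{1/2}\|\le\rho$, so $F^\top(\operatorname{adj}\Sigma)F\preceq\rho^2\operatorname{adj}\Sigma$. Choose $\Sigma'\in\mathcal C_{t-1}$ with $\Sigma\preceq e^{2\delta}\Sigma'$. By Lemma 1,

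$$\operatorname{tr}(FGF^\top\operatorname{adj}\Sigma)\le\rho^2\operatorname{tr}(G\operatorname{adj}\Sigma)\le\rho^2e^{2(d-1)\delta}\operatorname{tr}(G\operatorname{adj}\Sigma')\le\lambda^2\Psi_{t-1}(G).\qquad∎$$

**Proof of Theorem 2(a).** For Problem 1, run step 2 of Algorithm 1 with $x_tx_t^\top$ in place of $G_t$, and play $u_t=-K_tx_t$. Lemma 2 and (8) give

$$\|x_t\|^2\le\Psi_{t-1}(x_tx_t^\top)\le\lambda^{2t}\Psi_{-1}(x_0x_0^\top)\le\lambda^{2t}\chi^{2(d-1)}.$$

For Algorithm 1 itself, Lemma 2 and the subadditivity of $\Psi_t$ give $\Psi_t(G_{t+1})\le\lambda\Psi_{t-1}(G_t)+\Psi_t(I)$. Hence, when $\lambda<1$,

$$g_t:=\operatorname{tr}G_t\le\Psi_{t-1}(G_t)\le\sum_{i=0}^t\lambda^i\Psi_{t-1-i}(I)\le\frac{d\chi^{2(d-1)}}{1-\lambda}.\tag{9}$$

Unrolling step 3 gives $G_t=\sum_{s=0}^t\lambda^{-(t-s)}\Phi_{t,s}\Phi_{t,s}^\top$. Therefore

$$\|\Phi_{t,s}\|\le\sqrt{g_t}\,\lambda^{(t-s)/2},\tag{10}$$

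which proves the claim. ∎

**Proof of the upper bound in Theorem 1.** Theorem 2(a) gives $\Gamma_t\le\chi^{d-1}\rho^t$. A second controller splits time into blocks of length $h$. At the start of each block, it picks a matrix $\Sigma$ that lies in $\mathcal S_s$ for every $s$ in the block; one exists because $\delta=0$. It then applies the witnesses of $\Sigma$. Over the first $j$ steps of a block, $\|x\|$ grows by a factor of at most $\chi\rho^j$. Hence $\Gamma_t\le\chi^{\lceil t/h\rceil}\rho^t$. ∎

## Appendix B. Lower Bounds in Theorems 1 and 2

All our lower bounds use a *staged plant*, specified by:

- a number $\mu>0$ and stage times $0=t_1<t_2<\cdots$, at least $h$ apart;
- deterministic unit vectors $a_j$;
- independent, finitely supported random vectors $b_j$ with $\mathbb Eb_j=a_j$.

At time $t_j$, set $A_{t_j}=\rho\mu\,a_{j+1}b_j^\top$, and let $B_{t_j}$ be a deterministic matrix with $a_{j+1}^\top B_{t_j}=0$. All other steps are *idle*, with $A_t=\rho I$, $B_t=0$ and $K_t^*=0$. An idle step contracts every norm by $\rho$.

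**Lemma 3.** *Let $x_0=a_1$ and $w\equiv0$, and let $j(t)$ be the number of stage times smaller than $t$. For every controller with window $h$ and every $t$, some realization of the plant gives $\mathbb E\|x_t\|\ge\rho^t\mu^{j(t)}$.*

*Proof.* Fix the controller's random seed. We show by induction that

$$\mathbb E\langle a_{j(t)+1},x_t\rangle=\rho^t\mu^{j(t)}.$$

This holds at $t=0$, and idle steps preserve it. At $t=t_j$, for every input,

$$\langle a_{j+1},x_{t+1}\rangle=\rho\mu\langle b_j,x_t\rangle.$$

Only the inputs at $t_1,\dots,t_{j-1}$ affect $x_t$. They were chosen before $A_{t_j}$ entered the window. So $x_t$ is independent of $b_j$, and $\mathbb E\langle b_j,x_t\rangle=\mathbb E\langle a_j,x_t\rangle$. This completes the induction.

Finally, use $\|x_t\|\ge\langle a_{j(t)+1},x_t\rangle$, average over the seed, and pick a realization that attains at least the average. ∎

**Proof of the lower bounds in Theorem 1.** It suffices to prove (6), since the case $n=d$ gives the first claim. Put $\sigma=(\chi^2-1)/n$, $\tau=\sigma/(1+\sigma)$ and $\mu=\mu_n$.

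*The certificate.* Take $\lfloor d/n\rfloor$ disjoint blocks of $n$ coordinates. For each block, draw a vector $z$ supported on it, whose first entry is 1 and whose other $n-1$ entries are independent uniform signs. Set

$$\Sigma=I+\sigma\sum_{\text{blocks}}zz^\top.$$

Its eigenvalues are $1$ and $1+n\sigma=\chi^2$.

*The plant.* Use one stage for each of the $N=(n-1)\lfloor d/n\rfloor$ random signs, at times $t_j=(j-1)h$. Let $\varepsilon_j$ be the $j$-th sign, $e_j$ the basis vector of its coordinate, and $a_j$ the first basis vector of its block. Set $a_{N+1}=a_1$ and

$$b_j=a_j-\tau\varepsilon_je_j.$$

The nonzero columns of $B_{t_j}$ are $\kappa$ times the other $n-1$ basis vectors in the block of $a_{j+1}$. This is a staged plant, so Lemma 3 gives (6) once we show that every realization lies in $\mathcal P_0$.

*The comparator.* Let $z$ be the sign vector of the block of $a_{j+1}$, and put

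$$y=\frac{\Sigma a_{j+1}}{1+\sigma}=a_{j+1}+\tau(z-a_{j+1}).$$

Choose $K_{t_j}^*=-\rho\mu\tau\kappa^{-2}B_{t_j}^\top z\,b_j^\top$. Since $B_{t_j}B_{t_j}^\top z=\kappa^2(z-a_{j+1})$, we get $F_{t_j}^*=\rho\mu\,yb_j^\top$. Now

$$y^\top\Sigma^{-1}y=\frac1{1+\sigma},\qquad b_j^\top\Sigma b_j=1+\tau^2+\sigma(1-\tau)^2=\frac{1+2\sigma}{1+\sigma}.$$

The product of these two numbers is $\mu^{-2}$. Hence $\|\Sigma^{-1/2}F_{t_j}^*\Sigma^{1/2}\|=\rho$, and (4) holds with $\Sigma_t\equiv\Sigma$.

*The norms.* Clearly $\|B_t\|\le\kappa\le\chi$. Using $\mu^2\tau^2=\sigma^2/(1+2\sigma)\le\sigma/2$, we have

$$\|A_{t_j}\|^2\le\mu^2(1+\tau^2)=1+\frac{2\sigma^2}{1+2\sigma}\le1+\sigma\le\chi^2,$$

$$\|K_{t_j}^*\|^2\le\frac{\mu^2\tau^2(n-1)(1+\tau^2)}{\kappa^2}\le\frac{n\sigma}{\kappa^2}\le\kappa^2.\qquad∎$$

**Proof of Theorem 2(b).** Repeat the construction with $n=d$ in epochs of length $\ell$, drawing fresh signs for each epoch. The stages occur at offsets $0,h,\dots,(d-2)h$. All $a_j$ coincide, so this is again a staged plant. At each stage, use the comparator gain and certificate $\Sigma$ of the current epoch.

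The last $J=\lceil\delta^{-1}\ln\chi\rceil$ steps of an epoch are idle. During them, move from $\Sigma$ to the next epoch's certificate $\Sigma'$ along

$$\Sigma(s)=\Sigma^{1/2}\big(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}\big)^s\Sigma^{1/2},\qquad s=0,\tfrac1J,\dots,1.$$

This weighted geometric mean lies between the weighted harmonic and arithmetic means of $\Sigma$ and $\Sigma'$, so it stays in $\mathcal S$. The matrix in parentheses has its spectrum in $[\chi^{-2},\chi^2]$. Consecutive certificates therefore differ by a factor of at most $\chi^{2/J}\le e^{2\delta}$, and every realization lies in $\mathcal P_\delta$.

The stages come first in each epoch, so $j(t)\ge(d-1)t/\ell$. Lemma 3 gives $\Gamma_t\ge\lambda_\kappa^t$. Finally, $\chi/\sqrt{2d}\le\mu_d\le\chi$ implies $\ell^{-1}\ln\mu_d\to\delta$ as $\kappa\to\infty$. ∎

**Proof of Corollary 1.** Prepend one idle step to the plants above, with $n=d$. Take $x_0=0$, $w_0=a_1$ and no other noise. By (3), the comparator's total cost is at most $\chi^2/(1-\rho e^\delta)$.

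For (a), Lemma 3 and Jensen's inequality give

$$\mathbb E\|x_d\|^2\ge(\rho\mu_d)^{2(d-1)}\ge\big(\chi^2/(8d)\big)^{d-1}.$$

At most $d$ terms of $P_T$ are nonzero, and each is at most $2\kappa+2\chi\le4\chi$. For (b), the same argument gives $\mathbb E\|x_T\|^2\ge\lambda_\kappa^{2(T-1)}$. ∎

## Appendix C. Proof of Theorem 3

**Lower bound.** Define $\alpha\in(0,\pi/2)$ by $\cos\alpha=1/(1+4\gamma)$. Then $\sin^2\alpha\le8\gamma$ and $3\alpha<\pi/2$.

Take a maximal set of unit vectors $v_1,\dots,v_N$ whose lines have pairwise angles at least $3\alpha$. The double caps of angular radius $3\alpha$ around these lines cover the sphere. Each has normalized measure at most $\sin^{d-1}(3\alpha)\le(72\gamma)^{(d-1)/2}$. Hence

$$N\ge(72\gamma)^{-(d-1)/2}.$$

For each $j$, fix a unit vector $v_j'$ at angle $\alpha$ from $v_j$. All $2N$ lines then have pairwise angles at least $\alpha$. Using independent fair coins, name one vector of each pair $v_j^+$ and the other $v_j^-$. Define

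$$\|x\|_\circ=\max\Big\{\|x\|\cos\alpha,\ \max_j|\langle v_j^+,x\rangle|\Big\}.$$

This norm satisfies the first part of (7), and $\|v_j^-\|_\circ=\cos\alpha$ for every $j$.

Let $c=\cos(\alpha/2)$, and read indices modulo $N$. Use $N$ consecutive stages with

$$a_j=\frac{v_j+v_j'}{2c},\qquad b_j=\frac{v_j^+}c,\qquad\mu=\frac{c^2}{\cos\alpha}=1+2\gamma.$$

The only nonzero column of $B_{t_j}$ is $v_{j+1}-v_{j+1}'$, which is orthogonal to $a_{j+1}$. Let the corresponding row of $K_{t_j}^*$ be $\pm\rho(v_j^+)^\top/(2\cos\alpha)$, and let its other rows be zero. With the appropriate sign,

$$F_{t_j}^*=\frac\rho{\cos\alpha}\,v_{j+1}^-(v_j^+)^\top,\qquad\text{so}\qquad\|F_{t_j}^*x\|_\circ=\rho|\langle v_j^+,x\rangle|\le\rho\|x\|_\circ.$$

Also $\|A_t\|\le1+4\gamma\le\chi$ and $\|B_t\|,\|K_t^*\|\le1$. Thus every realization is admissible. Lemma 3 gives $\Gamma^\circ\ge\big((1-\gamma)(1+2\gamma)\big)^N\ge e^{\gamma N/2}$.

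**Upper bound.** Let $\mathbb B$ be the Euclidean unit ball, and set $\Omega_{-1}=\chi\mathbb B$. Call a norm *consistent at time $t$* if it satisfies (7) at times $0,\dots,t$ for some gains of norm at most $\kappa$. Let $\Omega_t$ be the closed convex hull of the unit balls of all such norms. Then

$$\mathbb B\subseteq\Omega_t\subseteq\Omega_{t-1}\subseteq\chi\mathbb B.$$

Write $\|\cdot\|_t$ for the norm with unit ball $\Omega_t$, and $\Delta_t$ for the Hausdorff distance between $\Omega_t$ and $\Omega_{t-1}$.

Every $x\in\Omega_t$ has an input $u$ with $\|u\|\le\kappa\chi$ and $A_tx+B_tu\in\rho\Omega_t$. Indeed, this holds on each generating ball, and it is preserved by convex combinations and limits. Also $\Omega_{t-1}\subseteq\Omega_t+\Delta_t\mathbb B\subseteq(1+\Delta_t)\Omega_t$. The controller can therefore ensure

$$\|x_{t+1}\|_t\le\rho\|x_t\|_t\le\rho(1+\Delta_t)\|x_t\|_{t-1}.$$

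Since $\|x_0\|_{-1}=1/\chi$ and $\|x\|\le\chi\|x\|_{t-1}$, it follows that

$$\|x_t\|\le\rho^t\exp\Big(\sum_{s<t}\Delta_s\Big).\tag{11}$$

We bound the sum with a net on an enclosing sphere, a device due to Dudley (1974) and Bronshteyn and Ivanov (1975). Let $S$ be the sphere of radius $2\chi$. Put $\varphi_t(y)=\frac12\operatorname{dist}(y,\Omega_t)^2$ and $f=\varphi_t-\varphi_{t-1}\ge0$.

First, $\max_Sf\ge\chi\Delta_t$. To see this when $\Delta_t>0$, take $p\in\Omega_{t-1}$ at distance $\Delta_t$ from $\Omega_t$, and let $q$ be its projection onto $\Omega_t$. The ray from $q$ through $p$ meets $S$ at a point $y$. The distances from $y$ to $\Omega_t$ and to $\Omega_{t-1}$ differ by at least $\Delta_t$, and both are at least $\chi$. So $f(y)\ge\chi\Delta_t$.

Second, $\nabla f$ is the difference of the Euclidean projections onto the two sets. It is therefore 2-Lipschitz and has norm at most $2\chi$. At a maximizer $y^*$ of $f$ on $S$, it is parallel to $y^*$. For $y\in S$ we have $\langle y^*,y-y^*\rangle=-\frac12\|y-y^*\|^2$, and hence

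$$f(y)\ge f(y^*)-\tfrac32\|y-y^*\|^2.$$

Take a $\sqrt{\gamma\chi/3}$-net $\mathcal N$ of $S$ with $|\mathcal N|\le\big(1+4\sqrt{3\chi/\gamma}\big)^d\le(64\chi/\gamma)^{d/2}$. The two facts give

$$\Delta_t\le\frac\gamma2+\frac1\chi\sum_{y\in\mathcal N}\big(\varphi_t(y)-\varphi_{t-1}(y)\big).$$

On $S$ we have $0\le\varphi_t\le2\chi^2$, so telescoping yields $\sum_{s<t}\Delta_s\le\gamma t/2+2\chi|\mathcal N|$. Substituting into (11) and using $\rho e^{\gamma/2}\le1$ completes the proof. ∎

## Appendix D. Proof of Theorem 4

We use the following result of Zhao et al. (2023, Section 4), with the switching-cost coefficient equal to the gradient bound.

**Fact.** *Let $\psi_0,\dots,\psi_T$ be convex functions on a Euclidean ball of radius $R$, with gradients bounded by $L$. A deterministic online algorithm produces points $\theta_t$ such that, for every sequence $\theta_t^*$ in the ball with path length $P$,*

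$$\sum_t\big(\psi_t(\theta_t)-\psi_t(\theta_t^*)\big)+L\sum_t\|\theta_t-\theta_{t-1}\|=O\big(L\sqrt{TR(R+P)}\big).$$

*The constant is universal, and the algorithm does not use $P$.*

**The controller.** Take the gains $K_t$ from Algorithm 1, and let $r=\sqrt\lambda\ge1/\sqrt2$. A parameter is a list $\theta=(X^{[i]},U^{[i]})_{i=0}^{T-1}$ of $d\times d$ and $d_u\times d$ matrices, and $\|\theta\|$ denotes its Frobenius norm. We restrict parameters to the ball of radius $R=\kappa\chi\sqrt{2d/(1-\lambda)}$. The controller plays

$$u_t=-K_tx_t+\nu_t(\theta_t),\qquad\nu_t(\theta)=\sum_{i=0}^{t-1}r^i\big(K_tX^{[i]}+U^{[i]}\big)w_{t-1-i}.$$

Past noise is recovered from (1). By the Cauchy–Schwarz inequality, $\|\nu_t(\theta)\|\le\mathsf p\|\theta\|$.

The state is $x_t=\sum_{s<t}\Phi_{t,s+1}(B_s\nu_s(\theta_s)+w_s)$, so $z_t=(x_t,u_t)$ is affine in $\theta_{0:t}$. By (10), for parameters in the ball,

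$$\|z_t\|\le\mathsf p\sqrt{g_t},\qquad\|z_t(\theta_{0:t})-z_t(\theta'_{0:t})\|\le\mathsf p\sqrt{g_t}\sum_{s\le t}r^{t-s}\|\theta_s-\theta_s'\|.$$

Hence $f_t(\theta_{0:t})=c_t(z_t)$ is convex and satisfies

$$|f_t(\theta_{0:t})-f_t(\theta'_{0:t})|\le\mathsf p\,g_t\sum_{s\le t}r^{t-s}\|\theta_s-\theta_s'\|.\tag{12}$$

The unary loss $\tilde f_t(\theta)=f_t(\theta,\dots,\theta)$ is known after round $t$, and its gradient has norm at most $\mathsf p\,g_t$.

Fix a threshold $\Lambda$, and call round $t$ *good* if $g_t\le\Lambda$. The controller obtains $\theta_t$ from the Fact, with $L=\mathsf p\Lambda$. It supplies $\psi_t=\tilde f_t$ in good rounds and $\psi_t=0$ in the other rounds.

**Representing the comparator.** Set $F_s^*=F_0^*$ for $s<0$, and define

$$\theta_t^*=\big(r^{-i}\Phi^*_{t,t-i},\ -r^{-i}K_t^*\Phi^*_{t,t-i}\big)_{i=0}^{T-1}.$$

Since $d\ge2$, (3) gives $\|\Phi^*_{t,t-i}\|\le\chi\lambda^i$, so $\|\theta_t^*\|\le R$. Moreover, $\nu_t(\theta_t^*)=(K_t-K_t^*)x_t^*$. By induction, playing $\theta_t^*$ reproduces the comparator's trajectory exactly.

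Telescoping the two products gives

$$\|\Phi^*_{t,t-i}-\Phi^*_{t-1,t-1-i}\|\le\chi^2\lambda^{i-1}\sum_{j=1}^i\|F^*_{t-j}-F^*_{t-j-1}\|.$$

Multiply by $r^{-i}$, sum over $t$ and $i$, and include the variation of $K_t^*$. This shows that

$$P:=\sum_t\|\theta_t^*-\theta_{t-1}^*\|\le\mathsf pP_T.$$

Also $P\le2RT$.

**Regret decomposition.** For any sequence of parameters,

$$\sum_t\sum_{s\le t}r^{t-s}\|\theta_s-\theta_t\|\le(1-r)^{-2}\sum_t\|\theta_t-\theta_{t-1}\|.$$

In good rounds, use (12) to replace $f_t$ by $\tilde f_t$ for both the controller and the comparator. The total error is at most $\mathsf p\Lambda\big(\sum_t\|\theta_t-\theta_{t-1}\|+P\big)$, and we take $L$ at least as large as this coefficient. Each remaining round contributes at most $\mathsf p\,g_t$, again by (12). The Fact and $P\le\sqrt{2RTP}$ now give

$$\mathrm{Regret}_T\le\mathsf p\Lambda\sqrt{T(1+P_T)}+\mathsf p\sum_{t:\,g_t>\Lambda}g_t.\tag{13}$$

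**The case $\delta>0$.** Take $\Lambda=d\chi^{2(d-1)}/(1-\lambda)$. By (9), every round is good, and (13) is the claimed bound.

**The case $\delta=0$.** Here $\lambda=\rho$. Take $\Lambda=3d\chi^2/\gamma$. Let $D_t=\max_{\Sigma\in\mathcal C_t}\det\Sigma$, with $D_t=\chi^{2d}$ for $t<0$. This sequence is nonincreasing and at least 1. Since $\chi^{-2}I\preceq\Sigma^{-1}\preceq I$ on $\mathcal S$,

$$\chi^{-2}D_t\operatorname{tr}G\le\Psi_t(G)\le D_t\operatorname{tr}G.$$

Inserting these bounds into the middle inequality of (9) gives

$$g_t\le d\chi^2\sum_{i=0}^t\rho^i\,\frac{D_{t-1-i}}{D_{t-1}}.$$

Let $J=\lceil2d\gamma^{-1}\ln\chi\rceil$, so that $\rho^J\chi^{2d}\le1$. The terms with $i>J$ sum to at most $1/\gamma$. If $D_{t-1-J}\le2D_{t-1}$, the other terms sum to at most $2/\gamma$, and round $t$ is good.

Every other round has $\log_2(D_{t-1-J}/D_{t-1})>1$. These logarithms are nonnegative for all $t$, and their sum is at most $2dJ\log_2\chi$ by telescoping. So at most $\mathsf p$ rounds fail to be good. By (9), each of them has $g_t\le d\chi^{2(d-1)}/\gamma$. Substituting into (13) proves the theorem. ∎
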